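# Recovering block-structured activations of unknown sign from passive compressive measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study detection and exact support recovery of a contiguous $k_1\times k_2$ block in a $d_1\times d_2$ matrix, from $n$ passive unit-energy linear measurements with $N(0,\sigma^2)$ noise. The active entries have unknown signs and magnitude at least $\theta$. The block size is known, $k_i\le d_i/2$, the error probability is a fixed small constant, and $n\gtrsim k_1k_2+\log(d_1d_2)$. Put
$$\mu^2=\frac{n\theta^2}{\sigma^2d_1d_2},\qquad \psi=\frac1{\min(k_1,k_2)}+\frac{\log(d_1d_2/k_1k_2)}{k_1k_2}.$$
Balakrishnan, Kolar, Rinaldo and Singh state that, for isotropic Gaussian measurements, least squares recovers the support once $\mu^2$ exceeds $\psi$ by a logarithmic factor, whatever the signs. We show that this is false. The minimax threshold is $\mu^2\asymp\psi+\sqrt\psi$, and least squares needs this much signal even for positive blocks.

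We then determine how much a better passive design can gain. Among designs drawn from a list of $R$ matrices, with no entry receiving more than $\kappa$ times the uniform share of energy, the threshold is $\mu^2\asymp\psi+\sqrt{\psi/(R\kappa)}$. We also find the corresponding detection thresholds. They show that for deterministic designs, contiguity makes detection polynomially easier. The least favourable sign patterns come from vector balancing.

## 1. Introduction

Finding a small active region in a large matrix from noisy linear measurements is a basic model for problems in imaging, remote sensing and gene expression analysis. In many of these problems the activation has no fixed sign. A textured object is brighter than its background at some pixels and darker at others, and a drug may activate some genes of a pathway while suppressing the rest.

Balakrishnan et al. [5] studied this problem for a contiguous block of positive activation. They also state that their guarantee for passive support recovery is unchanged when the signs are mixed.

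This paper determines the cost of unknown signs for passive designs. The difficulty is cancellation. A design can reduce noise by pooling many entries into a few measurements, but if the pooling weights are predictable, the signs can be arranged so that the pooled entries cancel. A design can protect itself by choosing its weights at random, or by concentrating its energy on fewer entries. We show that for block signals these two resources enter the minimax rate only through their product. The isotropic Gaussian ensemble, at the sample sizes considered in [5], gets the benefit of neither.

### 1.1. Our contributions

Write $D=d_1d_2$, $K=k_1k_2$, $k=\min(k_1,k_2)$ and $L=\log(D/K)$, so that $\psi=1/k+L/K$.

**Table 1.** *Order of the smallest sufficient $\mu^2$ at a fixed small error probability. The entries for blocks hold when $n\gtrsim K+L$. The unstructured entry holds when $n\gtrsim KL$.*

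| Task | Signal | Passive design | Threshold |
|---|---|---|---|
| Detection | signed block | best with given $R,\kappa$ | $1/K+1/\sqrt{R\kappa K}$ |
| Detection | $K$ to $2K$ signed entries, placed anywhere | best with given $R,\kappa$ | $1/K+\sqrt{L/(RK)}$ |
| Recovery | signed block | isotropic Gaussian | $\psi+\sqrt\psi$ |
| Recovery | positive block | isotropic Gaussian | $\psi$ |
| Recovery | signed block | best with given $R,\kappa$ | $\psi+\sqrt{\psi/(R\kappa)}$ |

Our first result (Theorem 1) concerns detection. Arias-Castro [3] attained the rate $1/K$ with a random design and asked whether averaging over the design can be avoided. We determine the price of avoiding it. For unstructured signals the price is a factor $\sqrt{KL}$, while for blocks there is none if the energy may be concentrated.

Our second result (Theorem 2) concerns Gaussian ensembles. It disproves the upper bound in Theorem 2 of [5] and replaces it by a correct one. For positive signals and isotropic measurements, a different decoder attains the rate $\psi$. This also closes the logarithmic gap left in [5].

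Our third result (Theorem 3) gives matching bounds for support recovery for every $R$ and $\kappa$. Its lower bound makes no incoherence or isotropy assumption on the design.

Section 2 sets up the problem and reviews earlier work. Section 3 states the theorems and Section 4 proves them, with technical lemmas deferred to the Appendix. Section 5 discusses what remains open.

**Notation.** We call matrix positions *pixels* and identify $d_1\times d_2$ matrices with vectors in $\mathbb R^D$. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$. For a set $S$ of pixels, $A_S$ consists of the corresponding columns of $A$. The positive constants $c,C$ are universal, and $C_\alpha$ depends only on $\alpha$. Their values may change between occurrences.

## 2. Background and problem setup

### 2.1. The measurement model

We observe $(A,y)$, where
$$y=A\Theta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n).$$
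The rows of $A\in\mathbb R^{n\times D}$ are the vectorized sensing matrices. A *passive design* is a probability law for $A$, which is drawn independently of $\varepsilon$. The worst-case signal may depend on this law but not on the draw. As in [5], the sizes $k_i\le d_i/2$ are known. In particular $L>1$.

We use three signal classes.

- $\mathcal S(\theta)$: the support is a contiguous $k_1\times k_2$ block, on which $|\Theta_p|\ge\theta$.
- $\mathcal S_+(\theta)$: the nonnegative members of $\mathcal S(\theta)$. This is the main class of [5].
- $\mathcal U(\theta)$: between $K$ and $2K$ entries are nonzero, in arbitrary positions, each of magnitude at least $\theta$.

For $R\in\mathbb N\cup\{\infty\}$ and $\kappa\in[1,\infty]$, let $\mathcal P(R,\kappa)$ be the set of designs for which:

1. $A$ takes at most $R$ values;
2. every row of $A$ has norm at most $1$;
3. every column of $A$ has squared norm at most $\kappa n/D$.

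An infinite parameter removes the corresponding restriction. We call the squared norm of a column the *energy* of that pixel. Thus $R=1$ gives the deterministic designs, a design using $s$ random bits has $R\le2^s$, and $\kappa=1$ is the usual column normalization.

Following [5], we also consider the $\Sigma$-*ensemble*, whose rows are independent $N(0,\Sigma/\operatorname{tr}\Sigma)$ vectors. Its rows have unit squared norm in expectation.

### 2.2. Detection

The risk of a test $T(A,y)\in\{0,1\}$ over a signal class $\mathcal C$ is
$$\mathbb P_0(T=1)+\sup_{\Theta\in\mathcal C}\mathbb P_\Theta(T=0).$$

### 2.3. Support recovery

The risk of an estimator $\widehat B(A,y)$ over $\mathcal C$ is
$$\sup_{\Theta\in\mathcal C}\mathbb P_\Theta(\widehat B\ne\operatorname{supp}\Theta).$$
In both problems, probabilities are taken over the design and the noise.

### 2.4. Related work

The closest works are [5] and [3]. Arias-Castro [3] proves that $\mu^2\asymp1/K$ is the detection threshold for signed signals when randomization is free, and that neither adaptivity nor interval structure changes it. Section 4.4 of that paper raises the question of a guarantee without averaging over the design, and names restricted isometries as the only known approach. Castro and Tánczos [11] give passive lower bounds for structured supports, using constant positive signals. The least squares analysis in [5] builds on Wainwright [17].

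A square-root-of-dimension penalty in testing is classical for direct observations [8]. Related bounds are known for incoherent and isotropic random designs [4, 10, 14]. The standard priors use independent signs, which do not suffice for arbitrary designs. For example, a design that measures only the sum of all entries detects independent signs at $\mu^2\asymp1/K$, although it cannot see a balanced sign pattern. The prior must be fitted to the design.

Acharya et al. [1] found a tradeoff between shared random bits and sample size in distributed testing of discrete distributions. Our dependence on $R$ is analogous to theirs, and the order of play, in which the prior is chosen after the list of possible designs, is the same. Lopes [15] separates deterministic from random measurements for estimating sparsity.

Our main external tool is the subgaussian form of Banaszczyk's vector balancing theorem [6], in the version of Bansal et al. [7]. We append an identity matrix to the vectors being balanced, a device used for experimental design by Harshaw et al. [13]. Our prior for unstructured signals is an information-theoretic variant of Beck's partial colouring argument [9], which subtracts two colourings with similar images.

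## 3. Main results

Throughout, $0<\alpha<1/3$ is fixed.

### 3.1. Detection of signed signals

Define
$$\delta_{\mathcal S}=\frac1K+\frac1{\sqrt{R\kappa K}},\qquad \delta_{\mathcal U}=\frac1K+\sqrt{\frac{L}{RK}}.$$

**Theorem 1.**

1. *Fix any $n$ and any design in $\mathcal P(R,\kappa)$. If $\mu^2\le c\,\delta_{\mathcal S}$, every test has risk at least $1/3$ over $\mathcal S(\theta)$. If $\mu^2\le c\,\delta_{\mathcal U}$, every test has risk at least $1/3$ over $\mathcal U(\theta)$.*
2. *Conversely, if $n\ge C_\alpha(1+K/(R\kappa))$ and $\mu^2\ge C_\alpha\delta_{\mathcal S}$, some design in $\mathcal P(R,\kappa)$ admits a test with risk at most $\alpha$ over $\mathcal S(\theta)$. The same holds over $\mathcal U(\theta)$ if $n\ge C_\alpha(1+KL/R)$ and $\mu^2\ge C_\alpha\delta_{\mathcal U}$.*

**Remarks.**

- Over all deterministic designs ($R=1$, $\kappa=\infty$), the threshold is $1/K$ for blocks and $\sqrt{L/K}$ for unstructured signals. For signed signals, the conclusion of [3] that structure does not help detection therefore depends on randomization.
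- When $R=1$, the test for $\mathcal U(\theta)$ is a chi-square test applied to a restricted isometry. The lower bound shows that no deterministic design improves its order.
- A deterministic *adaptive* scheme can take one measurement with the zero matrix and use the resulting noise as a random seed. Hence, among deterministic schemes, adaptivity also helps detection over $\mathcal U(\theta)$.

### 3.2. Support recovery from Gaussian measurements

Let $\Pi_B$ be the orthogonal projection onto the range of $A_B$. The *least squares decoder* of [5] maximizes $\|\Pi_By\|$ over blocks $B$, with ties broken in a fixed order. Define
$$\kappa_\Sigma=\frac{D\max_p\Sigma_{pp}}{\operatorname{tr}\Sigma}.$$
For positive definite $\Sigma$, also define
$$\rho_\Sigma=\min_{B\ne B'}\lambda_{\min}\big(\Sigma_{SS}-\Sigma_{SB'}\Sigma_{B'B'}^{-1}\Sigma_{B'S}\big),\qquad S=B\setminus B'.$$

We use one further decoder. For distinct blocks $B,B'$, let $\widehat\Theta$ be the ordinary least squares fit on the pixels $B\cup B'$, and put
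$$T(B,B')=\sum_{p\in B\setminus B'}\widehat\Theta_p-\sum_{p\in B'\setminus B}\widehat\Theta_p .$$
The *pairwise decoder* returns the block $B$ with $T(B,B')>0$ for all $B'\neq B$. Since $T$ is antisymmetric, there is at most one such block. If there is none, the output is arbitrary.

**Theorem 2.** *Let $A$ be drawn from the $\Sigma$-ensemble.*

1. *If $n\ge K$ and*
$$\mu^2\le c\big(\psi+\sqrt{\psi/\kappa_\Sigma}\big),$$
*every estimator has risk at least $1/3$ over $\mathcal S(\theta)$. If also $\Sigma=I$, least squares errs with probability at least $1/3$ on some constant positive signal $\theta\mathbf 1_B$.*
2. *Conversely, let $\Sigma$ be positive definite and $n\ge C_\alpha(K+L)$. If*
$$\frac{D\rho_\Sigma}{\operatorname{tr}\Sigma}\,\mu^2\ge C_\alpha\big(\psi+\sqrt\psi\big),$$
*least squares has risk at most $\alpha$ over $\mathcal S(\theta)$.*
3. *Let $\Sigma=I$. If $\mu^2\le c\psi$, every estimator has risk at least $1/3$ over $\mathcal S_+(\theta)$. If $n\ge C_\alpha(K+L)$ and $\mu^2\ge C_\alpha\psi$, the pairwise decoder has risk at most $\alpha$ over $\mathcal S_+(\theta)$.*

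**Remarks.**

- For $\Sigma=I$ we have $\kappa_\Sigma=\rho_\Sigma=1$, so parts 1 and 2 match. The lower bound in part 3 is, up to constants, that of [5].
- For an explicit counterexample to Theorem 2(2) of [5], take
$$\Sigma=I,\quad k_1=k_2=k,\quad d_1=d_2=k^2,\quad n=k^3,\quad \mu^2=k^{-3/4}.$$
That theorem requires $\mu^2\gtrsim(\log k)/k$ and $n\gtrsim k^2+\sigma^2/\theta^2$. Both hold for large $k$, since $\sigma^2/\theta^2=k^{-1/4}$. It then promises least squares risk at most $1/4$ over $\mathcal S_+(\theta)$, while part 1 gives risk at least $1/3$. For mixed signs, no decoder achieves the promised risk.
- The discrepancy traces to Lemma 2 of [5], which is adapted from [17]. Its side condition changes when $\Sigma$ is rescaled, although the design does not. With the missing factor $\operatorname{tr}\Sigma$ restored, the condition for $\Sigma=I$ requires $\mu^2\gtrsim1$, which excludes weak signals.

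### 3.3. Support recovery from general passive measurements

**Theorem 3.**

1. *Fix any $n$ and any design in $\mathcal P(R,\kappa)$. If*
$$\mu^2\le c\Big(\psi+\sqrt{\frac{\psi}{R\kappa}}\Big),$$
*every estimator has risk at least $1/3$ over $\mathcal S(\theta)$. This holds even if all active entries are known to equal $\pm\theta$.*
2. *Conversely, if*
$$n\ge C_\alpha\Big(\frac K{R\kappa}+\max(k_1,k_2)+L\Big)\quad\text{and}\quad\mu^2\ge C_\alpha\Big(\psi+\sqrt{\frac{\psi}{R\kappa}}\Big),$$
*some design in $\mathcal P(R,\kappa)$ admits an estimator with risk at most $\alpha$ over $\mathcal S(\theta)$.*

**Remarks.**

- When $n\ge C_\alpha(K+L)$, the isotropic Gaussian ensemble has the same threshold as the best deterministic column-normalized design.
- At these sample sizes, the rate $\psi$ is attainable for signed blocks exactly when $R\kappa\gtrsim1/\psi$. If $L\le\max(k_1,k_2)$ and $\kappa=1$, this takes $\log_2k+O(1)$ random bits. Below that number, the required amplitude with $s$ bits scales as $2^{-s/4}$.

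## 4. Proofs of main results

By rescaling we take $\sigma=1$, so that $\mu^2=n\theta^2/D$.

### 4.1. Common tools

**Tools for the lower bounds.** The first lemma constructs one distribution of signs that is hard for every matrix dominated by a given quadratic form.

**Lemma 1.** *Let $M$ be an $m\times m$ positive semidefinite matrix with diagonal entries at most $b$, where $b>0$. There is a random vector $\xi\in\{\pm1\}^m$ with the following property. For every $z\ge1$ and every matrix $G$ with $G^\top G\preceq zM$, the law $Q$ of $\theta G\xi+\varepsilon$, with $\varepsilon$ an independent standard Gaussian vector, satisfies*
$$\mathrm{KL}(Q\,\|\,N(0,I))\le C\theta^2\|G\|_F^2\min(1,zb\theta^2).$$

The proof is in the Appendix. For a pixel set $S$ and a random sign vector $\xi_S$ independent of $A$, let $P_S$ be the law of $(A,y)$ when $\Theta$ equals $\theta\xi_S$ on $S$ and zero elsewhere. Let $P_0$ be the law when $\Theta=0$. We say that a design has *property* $H(\gamma)$ if $\mathbb E\|A\|_F^2\le n$ and, for every $S$ with $|S|\le K$, the signs can be chosen so that
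$$\mathrm{KL}(P_S\,\|\,P_0)\le\gamma\,\theta^2\,\mathbb E\|A_S\|_F^2 .$$

**Lemma 2.** *Property $H(\gamma)$ holds with $\gamma=C\min(1,\Lambda\mu^2)$, where $\Lambda=R\kappa$ for a design in $\mathcal P(R,\kappa)$, and $\Lambda=\kappa_\Sigma$ for the $\Sigma$-ensemble with $n\ge K$.*

*Proof.* Independent uniform signs and convexity of KL give $H(1/2)$ for all these designs. It remains to prove $H(C\Lambda\mu^2)$ for finite $\Lambda$.

If $A$ takes the values $A^1,\dots,A^R$, apply Lemma 1 with
$$M=\sum_r(A^r_S)^\top A^r_S,\qquad b=\Lambda n/D,\qquad z=1,$$
and average over $A$.

For the $\Sigma$-ensemble, put $M=n\Sigma_{SS}/\operatorname{tr}\Sigma$ and $b=\Lambda n/D$. In distribution, $A_S=n^{-1/2}\Omega M^{1/2}$, where $\Omega$ is a standard Gaussian $n\times|S|$ matrix. Let $z=\max(1,\|\Omega\|_{op}^2/n)$. Then $A_S^\top A_S\preceq zM$ and $\|A_S\|_F^2\le z\operatorname{tr}M$. The signs of Lemma 1 do not depend on $\Omega$, so
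$$\mathrm{KL}(P_S\,\|\,P_0)\le Cb\theta^4\,\mathbb E[z^2]\operatorname{tr}M.$$
Finally, $\operatorname{tr}M=\mathbb E\|A_S\|_F^2$, and $\mathbb E z^2\le C$ because $|S|\le n$ [16]. ∎

**Lemma 3.** *Assume $H(\gamma)$. If $\gamma\mu^2\le c/K$, every test has risk at least $1/3$. If $\gamma\mu^2\le c\psi$, every support estimator has risk at least $1/3$. Both statements hold over block signals with entries $\pm\theta$.*

*Proof.* There are $N=\lfloor d_1/k_1\rfloor\lfloor d_2/k_2\rfloor$ disjoint blocks. Here $N\ge4$ and $N\ge D/(4K)$, so $L\le2\log N$. The average of $\mathrm{KL}(P_B\|P_0)$ over these blocks is at most
$$\gamma\theta^2n/N\le4\gamma K\mu^2.$$
Pinsker's inequality, applied to the block with the smallest divergence, proves the detection claim. By Fano's inequality, the recovery risk is at least
$$1-\frac{4\gamma K\mu^2+\log2}{\log N}\ge\frac12-\frac{8\gamma K\mu^2}{L}.\tag{4.1}$$

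For a second bound, assume without loss of generality that $k=k_1$. The matrix contains at least $D/(8K)$ disjoint $k_1\times2k_2$ rectangles. In each rectangle, for each $t\in\{1,\dots,k_2\}$, let $B$ and $B'$ be the blocks starting at columns $t$ and $t+1$. Then $S=B\setminus B'$ and $S'=B'\setminus B$ are columns $t$ and $t+k_2$ of the rectangle. There are at least $D/(8k)$ such pairs, and the sets $S\cup S'$ are disjoint. Hence some pair has
$$\mathbb E\|A_S\|_F^2+\mathbb E\|A_{S'}\|_F^2\le8kn/D.$$

Give the signal the value $\theta$ on $B\cap B'$, and add either $\theta\xi_S$ or $\theta\xi_{S'}$. After the known vector $\theta A\mathbf 1_{B\cap B'}$ is subtracted from $y$, the two laws are $P_S$ and $P_{S'}$. The triangle inequality through $P_0$ and Pinsker's inequality give $\mathrm{TV}(P_S,P_{S'})\le\sqrt{8\gamma k\mu^2}$. The risk is therefore at least
$$\tfrac12\big(1-\sqrt{8\gamma k\mu^2}\big).\tag{4.2}$$
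Since $\psi\le2\max(1/k,L/K)$, one of (4.1) and (4.2) is at least $1/3$ for small $c$. ∎

We combine these lemmas through the following implication, valid for $u>0$ and $0<c\le1/2$:
$$\mu^2\le c\big(u+\sqrt{u/\Lambda}\big)\quad\Longrightarrow\quad\mu^2\min(1,\Lambda\mu^2)\le2cu.\tag{4.3}$$
Indeed, the hypothesis forces $\mu^2\le2cu$ or $\Lambda\mu^4\le4c^2u$.

**Tools for the upper bounds.** The next two lemmas are proved in the Appendix. The first says that $R$ seeds reduce the required number of measurements by a factor $R$.

**Lemma 4.** *Let $0<\beta<1$ and $R\in\mathbb N$. Let $V$ be a union of $N$ subspaces of a Euclidean coordinate space, each of dimension at most $m$, where $m\geq1$. For some*
$$h\le C\beta^{-2}\lceil(m+\log N)/R\rceil$$
*there are matrices $H_1,\dots,H_R$, with $h$ rows and entries $\pm h^{-1/2}$, such that every $x\in V$ satisfies $\|H_rx\|\ge\|x\|/2$ for all but at most $\beta R$ indices $r$.*

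**Lemma 5.** *Let $y=v+\varepsilon$ with $\varepsilon\sim N(0,I_h)$, and let $0<\beta<1$.*

(a) *The test that rejects when $\|y\|^2>h+\sqrt{2h/\beta}$ errs with probability at most $\beta$, both when $v=0$ and when $\|v\|^2\ge32\sqrt h/\beta$.*

(b) *Let $\Pi,\Pi'$ be orthogonal projections of equal rank with $\|\Pi-\Pi'\|_F^2\le2t$. If $\Pi v=v$ and $s=\|(I-\Pi')v\|^2$, then*
$$\mathbb P(\|\Pi'y\|\ge\|\Pi y\|)\le3\exp\{-c\min(s,s^2/t)\}.$$

Two conventions simplify the constructions. First, we may take $R$ and $\kappa$ finite, since replacing an infinite value by a sufficiently large one changes the hypotheses only by constants.

Second, it suffices to construct matrices with at most $n/2$ rows and total energy at most $n/2$. Given such a matrix, replace each nonzero row $a$ by $\lceil\|a\|^2\rceil$ copies of $a/\sqrt{\lceil\|a\|^2\rceil}$, and pad with zero rows. This gives $n$ rows of norm at most one and preserves the energy of every pixel. The normalized sum of the repeated observations reproduces the original observation.

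### 4.2. Proof of Theorem 1

**Proof of the lower bound.** For $\mathcal S(\theta)$, combine Lemmas 2 and 3 with (4.3), taking $u=1/K$.

Since $\mathcal S(\theta)\subset\mathcal U(\theta)$, this also handles $\mathcal U(\theta)$ when $\mu^2\le2c/K$. We may therefore assume that $R$ is finite and
$$RK\mu^4\le4c^2L.\tag{4.4}$$
Let $A^1,\dots,A^R$ be the values of $A$, and put $M=\sum_r(A^r)^\top A^r$ and $b=4Rn/D$. Call a pixel $p$ *light* if $M_{pp}\le b$ and its expected energy is at most $4n/D$. By Markov's inequality, at least $D/2$ pixels are light. Put $q=\lfloor D/(2K)\rfloor\ge2$.

*Construction 1: $q<2^{40}$.* Take a set $S$ of $K$ light pixels and apply Lemma 1 to $M_{SS}$. This gives $\mathrm{KL}(P_S\|P_0)\le CRK\mu^4$. Here $L$ is bounded by a universal constant, so (4.4) and Pinsker's inequality finish the proof.

*Construction 2: $q\ge2^{40}$.* Now $L\le2\log q$. Form $K$ disjoint groups of $q$ light pixels. Independently in each group $i$, choose a uniform pixel $J_i$ and an independent uniform sign. Let $x\in\{0,\pm1\}^D$ be the resulting vector. Introduce the auxiliary observation
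$$w=\tau M^{1/2}x+g,\qquad g\sim N(0,I_D),\qquad\tau^2=\frac{\log q}{20b},$$
with $g$ independent of $x$. Let $x'$ be a conditionally independent copy of $x$ given $w$, with selected pixels $J_i'$. Our prior is
$$\Theta=\theta\zeta,\qquad\zeta=x-x',$$
drawn independently of $(A,\varepsilon)$.

*The prior usually lies in $\mathcal U(\theta)$.* The $J_i$ are independent, so their mutual informations with $w$ satisfy
$$\sum_iI(J_i;w)\le I(x;w)\le\tfrac12\tau^2\,\mathbb E\,x^\top Mx\le\tfrac12\tau^2Kb=\frac{K\log q}{40}.$$
Fano's inequality gives $\mathbb P(J_i'=J_i)\le(I(J_i;w)+\log2)/\log q$. The expected number of groups with $J'_i=J_i$ is thus at most $K/20$. With probability at least $0.9$, at least $K/2$ groups have $J_i'\ne J_i$, and each of these contributes two nonzero entries to $\zeta$. Also, $\zeta$ is integer valued and has at most $2K$ nonzero entries. Therefore
$$\mathbb P(\theta\zeta\in\mathcal U(\theta))\ge0.9.\tag{4.5}$$

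*The prior is subgaussian under every seed.* The pairs $(x,w)$ and $(x',w)$ have the same law. Hence $g'=w-\tau M^{1/2}x'$ is standard Gaussian, and $\tau M^{1/2}\zeta=g'-g$. By Cauchy–Schwarz, $\mathbb Ee^{\langle u,g'-g\rangle}\le e^{2\|u\|^2}$ for all $u$. Since $(A^r)^\top A^r\preceq M$, we can write $A^r=\Omega_rM^{1/2}$ with $\|\Omega_r\|_{op}\le1$. It follows that
$$\mathbb E\exp\langle u,A^r\zeta\rangle\le\exp(2\|u\|^2/\tau^2)\qquad\text{for all }u,r.\tag{4.6}$$

*The mixture is close to the null.* Because the pixels are light,
$$\theta^2\,\mathbb E\|A\zeta\|^2\le4\theta^2\,\mathbb E\|Ax\|^2\le16K\mu^2.$$
The event $E=\{\theta^2\|A\zeta\|^2\le1600K\mu^2\}$ thus has probability at least $0.99$. Let $\ell$ be the likelihood ratio of the mixture with respect to $P_0$, and define
$$\tilde\ell(A,y)=\mathbb E_\zeta\Big[\mathbf 1_E\exp\big(\theta\langle A\zeta,y\rangle-\tfrac12\theta^2\|A\zeta\|^2\big)\Big].$$
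Then $\mathbb E_0|\ell-\tilde\ell|\le0.01$ and $\mathbb E_0\tilde\ell\ge0.99$.

Let $\tilde\zeta$ be an independent copy of $\zeta$. Dropping the indicator for $\tilde\zeta$ and applying (4.6) to it gives
$$\mathbb E_0\tilde\ell^2\le\mathbb E\big[\mathbf 1_Ee^{\theta^2\langle A\zeta,A\tilde\zeta\rangle}\big]\le\exp\Big(\frac{3200K\mu^2\theta^2}{\tau^2}\Big)\le\exp\Big(\frac{CRK\mu^4}{L}\Big).$$
By (4.4), this is at most $1.02$ for small $c$. Hence $\mathbb E_0(\tilde\ell-1)^2\le0.04$, and the mixture is within total variation $(0.2+0.01)/2<0.11$ of $P_0$. Together with (4.5), this shows that every test has risk at least $1-0.11-0.1>1/3$.

**Proof of the upper bound.** Let $r$ be uniform on $\{1,\dots,R\}$, and put $\beta=\alpha/3$.

For $\mathcal S(\theta)$, select $m=\lceil K/\kappa\rceil$ of the $K$ residue classes of pixels modulo $(k_1,k_2)$. Let $F\in\mathbb R^m$ list the sums of $\Theta$ over these classes. A block meets each class exactly once, so $\|F\|^2\ge m\theta^2$. Take $H_r$ from Lemma 4 with $V=\mathbb R^m$, so that $h\le C_\alpha\lceil K/(R\kappa)\rceil$. Measure
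$$\sqrt\omega\,H_rF,\qquad\omega=\frac{Kn}{8mD}.$$
Each selected pixel has energy $\omega\le\kappa n/D$. Each class has at most $4D/K$ pixels, so the total energy is at most $n/2$. With probability at least $1-\beta$, the mean of the observation has squared norm at least $K\mu^2/32$. Lemma 5(a) gives risk at most $3\beta$ when $K\mu^2\ge C_\alpha\sqrt{\lceil K/(R\kappa)\rceil}$, which follows from the hypothesis.

For $\mathcal U(\theta)$, apply Lemma 4 to the $2K$-sparse vectors in $\mathbb R^D$. Since $2K+\log\binom D{2K}\le CKL$, we get $h\le C_\alpha\lceil KL/R\rceil$. Measure $\sqrt{n/(2D)}\,H_r\Theta$. With probability at least $1-\beta$, the mean has squared norm at least $K\mu^2/8$, and Lemma 5(a) applies as before. ∎

### 4.3. Proof of Theorem 2

**Proof of the lower bounds.** The first claim of part 1 follows from Lemmas 2 and 3 and (4.3) with $u=\psi$.

In particular, least squares errs with probability at least $1/3$ on some block signal with entries $\pm\theta$. Let $\Sigma=I$. Negate the negative entries of that signal, together with the corresponding columns of $A$. This preserves $y$, every projection $\Pi_B$, and the law of $A$. So least squares has the same error probability on the constant positive signal with that support.

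For part 3, note that $\mathbb E\|A_S\mathbf 1\|^2=\mathbb E\|A_S\|_F^2$ when $\Sigma=I$. Thus $H(1/2)$ holds with all signs equal to $+1$. The proof of Lemma 3 then uses only signals in $\mathcal S_+(\theta)$.

**Proof of the upper bounds.** Let $B^*$ be the true block, and write $t(B)=|B^*\setminus B|$. If $B$ overlaps $B^*$ and is its translate by $(i,j)$, then $t(B)\ge k\max(|i|,|j|)$. Otherwise $t(B)=K$. Since $K\psi=\max(k_1,k_2)+L\ge\frac12\log D$, we obtain
$$\sum_{B\ne B^*}e^{-\lambda t(B)}\le\sum_{s\ge1}8s\,e^{-\lambda ks}+De^{-\lambda K}\le\frac\alpha6\qquad\text{whenever }\lambda\ge C_\alpha\psi.\tag{4.7}$$
The condition $n\ge C_\alpha(K+L)$ also ensures $De^{-cn}\le\alpha/2$.

*Least squares.* Put $\nu^2=D\rho_\Sigma\mu^2/\operatorname{tr}\Sigma$. Fix $B\neq B^*$ and let $t=t(B)$. Almost surely $\Pi_B$ and $\Pi_{B^*}$ have rank $K$, and their ranges share a subspace of dimension $K-t$. Hence $\|\Pi_B-\Pi_{B^*}\|_F^2\le2t$.

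Given $A_B$, the vector $A\Theta$ is the sum of a vector in the range of $A_B$ and a vector of i.i.d. centred Gaussians with variance at least $\rho_\Sigma t\theta^2/\operatorname{tr}\Sigma$. Thus $s=\|(I-\Pi_B)A\Theta\|^2$ equals this variance times a $\chi^2_{n-K}$ variable. The latter is at least $n/4$ except with probability $e^{-cn}$.

Outside an event of probability $\alpha/2$, we therefore have $s\ge t\nu^2/4$ for all $B\neq B^*$ at once. Given such an $A$, Lemma 5(b) bounds the probability that $B$ beats or ties $B^*$ by $3\exp\{-ct\min(\nu^2,\nu^4)\}$. The hypothesis gives $\min(\nu^2,\nu^4)\ge C_\alpha\psi$, and (4.7) proves part 2.

*Pairwise decoder.* Fix $B\ne B^*$, and put $U=B\cup B^*$ and $t=t(B)$. Since $|U|\le2K$, the Gaussian singular value bound [16] gives $\lambda_{\min}(A_U^\top A_U)\ge n/(4D)$ except with probability $e^{-cn}$. This holds for all $B$ at once outside an event of probability $\alpha/2$.

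Given such an $A$, the fit on $U$ is unbiased because $U$ contains the support. So $T(B^*,B)$ is Gaussian, with mean at least $t\theta$ and variance at most $8tD/n$. It is nonpositive with probability at most $e^{-t\mu^2/16}$. Now (4.7) proves part 3. ∎

### 4.4. Proof of Theorem 3

**Proof of the lower bound.** Combine Lemmas 2 and 3 with (4.3), taking $u=\psi$.

**Proof of the upper bound.** Put $\Lambda=R\kappa$ and $c_0=1/18$, and index rows and columns from zero. Let $w_i$ be the largest power of two with $2w_i-1\le k_i$. Then $w_i\le k_i<4w_i$.

The design has three parts, all measured in a single batch. Two parts find the first row of $B^*$ modulo $8w_1$ and its first column modulo $8w_2$. The third finds a cell inside $B^*$. All parts use the same uniform seed $r\in\{1,\dots,R\}$. Errors are combined by union bounds, so no independence between the parts is needed.

*Step 1: measurements for the column offset.* Put $P=8w_2$, and select $m=\lceil k_1/\kappa\rceil$ row residues modulo $k_1$. For a selected residue $i$ and $u\in\mathbb Z_P$, let $F_{iu}$ be the sum of $\Theta$ over pixels with row congruent to $i$ modulo $k_1$ and column congruent to $u$ modulo $P$.

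Let $a^*$ be the first column of $B^*$ modulo $P$, and write $I_a=\{a,\dots,a+k_2-1\}\subset\mathbb Z_P$. Each sum contains at most one active pixel. Thus $|F_{iu}|\ge\theta$ for $u\in I_{a^*}$, and $F_{iu}=0$ otherwise.

For $0\le j\le\log_2w_2$, divide $\mathbb Z_P$ into *windows* of length $2^j$ that start at multiples of $2^j$. For such a window $J$, let $F_J\in\mathbb R^{mt_j}$ list the entries of $F$ in the first $t_j=\lceil2^{j/2}\rceil$ columns of $J$. Put
$$\beta_j=\frac{\alpha}{200(j+1)^2},\qquad\omega_j=\frac{c_0}{(j+1)^2}\cdot\frac{k_1n}{mD}.$$
Lemma 4, with $V=\mathbb R^{mt_j}$ and $\beta=\beta_j$, gives matrices $H_r^{(j)}$ with
$$h_j\le C_\alpha(j+1)^4\,t_j\lceil k_1/\Lambda\rceil$$
rows. For every level $j$ and every window $J$ of that level, measure $\sqrt{\omega_j}\,H^{(j)}_rF_J$.

Each pixel receives energy at most $\sum_j\omega_j\le2c_0k_1n/(mD)\le 2c_0\kappa n/D$. At most $2mD/k_1$ pixels are used, so the total energy is at most $4c_0n$. The number of measurements is
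$$\sum_jP2^{-j}h_j\le C_\alpha k_2\lceil k_1/\Lambda\rceil\le C_\alpha(K/\Lambda+k_2).$$

Apply the test of Lemma 5(a), with $\beta=\beta_j$, to each window. If $J\cap I_{a^*}=\emptyset$, it rejects with probability at most $\beta_j$. If $J\subset I_{a^*}$, then with probability at least $1-\beta_j$ the mean has squared norm at least
$$\frac{\omega_j\,mt_j\theta^2}4=\frac{c_0k_1\mu^2t_j}{4(j+1)^2}.$$
This exceeds $32\sqrt{h_j}/\beta_j$ provided that
$$k_1\mu^2\ge C_\alpha(j+1)^6t_j^{-1/2}\sqrt{\lceil k_1/\Lambda\rceil}.$$
The factor $(j+1)^6t_j^{-1/2}$ is bounded in $j$, and $\psi\ge1/k_1$. The hypothesis of the theorem therefore gives this inequality at every level. So a window inside $I_{a^*}$ fails to reject with probability at most $2\beta_j$.

*Step 2: decoding the offset.* The *checklist* of $a\in\mathbb Z_P$ consists, at each level $j$, of the windows that lie in the cyclic interval $[a-4\cdot2^j,a+4\cdot2^j)$ and are either inside $I_a$ or disjoint from it. There are at most eight per level. Call $a$ *consistent* if, on its checklist, exactly the windows inside $I_a$ reject. The true offset is consistent except with probability $\sum_j16\beta_j\le\alpha/7$.

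We claim that two distinct offsets cannot both be consistent. By symmetry, write them as $a$ and $a'=a+\delta$ with $1\le\delta\le4w_2$, and let $t=\min(\delta,k_2)$. The interval $[a,a+t)$ lies in $I_a$. It is disjoint from $I_{a'}$ because $\delta+k_2<P$.

Let $j$ be maximal with $2^{j+1}-1\le t$. Then $2^j\le w_2$, and this interval contains a window $J$ of level $j$. Moreover $\delta\le4\cdot2^j$: this follows from maximality if $\delta\le k_2$, and from $2^j=w_2$ otherwise. Hence $J$ is on both checklists, and they require opposite outcomes from it. This proves the claim.

Returning the consistent offset therefore finds $a^*$ except with probability $\alpha/7$. The same construction with rows and columns exchanged finds the row offset.

*Step 3: finding a cell.* A *cell* is a $w_1\times w_2$ rectangle inside the matrix whose corner coordinates are multiples of $w_1$ and $w_2$. There are at most $D/(w_1w_2)\le16D/K$ cells. Colour each cell by its two cell coordinates modulo $8$. Since $k_i<4w_i$, the block meets at most one cell of each of the $64$ colours.

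Round the corner of $B^*$ up to multiples of $w_1$ and $w_2$. Since $k_i\ge2w_i-1$, the cell $\mathsf c^*$ with this corner lies inside $B^*$. The two offsets determine the colour of $\mathsf c^*$ and its position relative to $B^*$. It remains to identify $\mathsf c^*$ among the cells of its colour.

Select $m_0=\lceil w_1w_2/\kappa\rceil$ pixels in each cell $\mathsf c$, and let $\Theta_{\mathsf c}\in\mathbb R^{m_0}$ list their values. Lemma 4, with $V=\mathbb R^{m_0}$ and $\beta=\alpha/4$, gives matrices $H_r$ with $h\le C_\alpha\lceil K/\Lambda\rceil$ rows.

Fix matrices $U_{\mathsf c}\in\mathbb R^{h'\times h}$ with orthonormal columns, where $h'=\lceil C(h+L)\rceil$, such that $\|U_{\mathsf c}^\top U_{\mathsf c'}\|_{op}\le1/2$ for $\mathsf c\ne\mathsf c'$. To see that these exist, choose them independently and uniformly. For fixed unit vectors $x,x'$,
$$\mathbb P\big(|\langle U_{\mathsf c}x,U_{\mathsf c'}x'\rangle|>1/4\big)\le2e^{-ch'}.$$
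The operator norm is at most twice the maximum over two $1/4$-nets, each of size at most $9^h$. A union bound over the nets and over pairs of cells proves existence.

For each colour, measure
$$\sqrt\omega\sum_{\mathsf c\text{ of that colour}}U_{\mathsf c}H_r\Theta_{\mathsf c},\qquad\omega=\frac{c_0w_1w_2n}{m_0D}.$$
This uses $64h'$ measurements, energy at most $c_0\kappa n/D$ per pixel, and total energy at most $c_0n$.

For the colour of $\mathsf c^*$, the mean $v$ lies in the range of $U_{\mathsf c^*}$. Except with probability $\alpha/4$, it satisfies $\|v\|^2\ge\omega m_0\theta^2/4\ge c_0K\mu^2/64$. For every other cell, $\|(I-U_{\mathsf c}U_{\mathsf c}^\top)v\|^2\ge\frac34\|v\|^2$.

Using the observation $y$ for this colour, return the cell of this colour that maximizes $\|U_{\mathsf c}^\top y\|$. By Lemma 5(b), the additional error probability is at most
$$\frac{48D}K\exp\big\{-c\min(K\mu^2,K^2\mu^4/h)\big\}.$$
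This is at most $\alpha/4$ when $K\mu^2\ge C_\alpha(L+\sqrt{KL/\Lambda})$. That condition follows from the hypothesis because $\psi\ge L/K$.

*Step 4: totals.* The three parts use total energy at most $9c_0n=n/2$, energy at most $5c_0\kappa n/D$ per pixel, and at most $C_\alpha(K/\Lambda+\max(k_1,k_2)+L)$ measurements. By the convention of Section 4.1, they define a design in $\mathcal P(R,\kappa)$. The error probability is at most $2\alpha/7+\alpha/2<\alpha$. ∎

## 5. Extensions and discussion

We have determined, up to constants, the signal strength that passive designs need to detect and locate a block of unknown sign. The rate $\psi$ proposed in [5] is the best possible one for such blocks, but when $\psi$ is small, attaining it requires a design different from the isotropic Gaussian ensemble.

Several questions remain. We have not optimized the constants, their dependence on $\alpha$, or the sample size conditions. The lists of matrices in our upper bounds come from a probabilistic existence argument, and explicit lists would be useful. Our prior for unstructured detection uses the slack between $K$ and $2K$ in the definition of $\mathcal U(\theta)$. For exactly $K$ entries equal to $\pm\theta$, Construction 1 applies for every $q$ and gives the lower bound without the factor $\sqrt L$.

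## Appendix A: Additional technical results

### A.1. Proof of Lemma 1

We use Theorem 1.3 of [7]: for any vectors $v_1,\dots,v_m$ of Euclidean norm at most one, there is a random $\xi\in\{\pm1\}^m$ such that
$$\mathbb E\exp\Big\langle u,\sum_p\xi_pv_p\Big\rangle\le e^{20\|u\|^2}\qquad\text{for all }u.$$
Apply it to $v_p=2^{-1/2}(b^{-1/2}M^{1/2}e_p,\;e_p)$, where $e_p$ is a standard basis vector. For all $a,a'$ we obtain
$$\mathbb E\exp\big(\langle a,M^{1/2}\xi\rangle+\langle a',\xi\rangle\big)\le\exp(40b\|a\|^2+40\|a'\|^2).$$

Let $G^\top G\preceq zM$ and put $\bar b=zb$. We can write $G=\Omega M^{1/2}$ with $\|\Omega\|_{op}^2\le z$. For any decomposition $u=u'+u''$, taking $a=\Omega^\top u'$ and $a'=G^\top u''$ gives
$$\mathbb E\exp\langle u,G\xi\rangle\le\exp\big(40\bar b\|u'\|^2+40\|G^\top u''\|^2\big).$$
Work in an orthonormal eigenbasis of $GG^\top$, with eigenvalues $\lambda_i$. Let $u'$ consist of the coordinates of $u$ with $\lambda_i>\bar b$. Then
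$$\mathbb E\exp\langle u,G\xi\rangle\le\exp\Big(40\sum_i\min(\bar b,\lambda_i)u_i^2\Big).\tag{A.1}$$

Expanding (A.1) at $u=0$ shows that $\mathbb E\|G\xi\|^2\le80\sum_i\lambda_i=80\|G\|_F^2$. By convexity, the divergence is at most $40\theta^2\|G\|_F^2$. This proves the lemma when $\bar b\theta^2\ge1/120$.

Suppose now that $\bar b\theta^2<1/120$, and put $t=80\bar b\theta^4$. Let $\xi'$ be an independent copy of $\xi$, and let $g$ be an independent standard Gaussian vector. Using $e^{\mathrm{KL}}\le1+\chi^2$, and then (A.1) twice,
$$\begin{aligned}
e^{\mathrm{KL}(Q\|N(0,I))}&\le\mathbb Ee^{\theta^2\langle G\xi,G\xi'\rangle}\le\mathbb Ee^{t\|G\xi\|^2/2}=\mathbb Ee^{\sqrt t\langle g,G\xi\rangle}\\
&\le\mathbb E\exp\Big(40t\sum_i\min(\bar b,\lambda_i)g_i^2\Big)=\prod_i\big(1-80t\min(\bar b,\lambda_i)\big)^{-1/2}.
\end{aligned}$$
Here $80t\bar b=6400\bar b^2\theta^4<1/2$, and $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. The divergence is therefore at most $80t\sum_i\lambda_i=6400\,\bar b\theta^4\|G\|_F^2$. ∎

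### A.2. Proof of Lemma 4

This is a net argument of the kind used for Euclidean sections of normed spaces [12]. Let $h=\lceil C_0\beta^{-2}\rceil\lceil(m+\log N)/R\rceil$ for a large universal $C_0$. Then
$$Rh\ge C_0\beta^{-2}\max(R,\;m+\log N).$$
Choose all entries independently and uniformly from $\{\pm h^{-1/2}\}$. By [2], each fixed unit vector $x$ satisfies
$$\mathbb P\big(\big|\|H_rx\|^2-1\big|>1/2\big)\le2e^{-ch}.\tag{A.2}$$

Apply the same inequality to the matrix with $Rh$ rows obtained by stacking the $R^{-1/2}H_r$. Take a union bound over $1/2$-nets of the unit spheres of the $N$ subspaces. Except with probability $2N5^me^{-cRh}<1/2$, this gives
$$\sum_r\|H_rx\|^2\le6R\|x\|^2\qquad\text{for all }x\in V.\tag{A.3}$$

Next take $\eta$-nets of these spheres, where $\eta=\sqrt{\beta/300}$. They have at most $N(3/\eta)^m$ points in total. Fix a net point $x_0$. By (A.2) and independence, the probability that at least $\beta R/2$ indices have $\|H_rx_0\|^2<1/2$ is at most $4^Re^{-c\beta Rh/2}$. Since $\log(3/\eta)\le C/\beta$, the union of these events has probability less than $1/2$ for large $C_0$. Fix matrices that satisfy (A.3) and avoid this union.

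Let $x\in V$ be a unit vector, and choose a net point $x_0$ in the same subspace with $\|x-x_0\|\le\eta$. By (A.3), at most $150R\eta^2=\beta R/2$ indices have $\|H_r(x-x_0)\|>1/5$. Thus all but at most $\beta R$ indices satisfy
$$\|H_rx\|\ge2^{-1/2}-1/5>1/2.\qquad∎$$

### A.3. Proof of Lemma 5

For (a), the statistic $\|y\|^2$ has mean $h+\|v\|^2$ and variance $2h+4\|v\|^2$. Chebyshev's inequality gives the claim for $v=0$. Under the alternative, the threshold is at most $h+\|v\|^2/2$. The error probability is then at most
$$\frac{8h}{\|v\|^4}+\frac{16}{\|v\|^2}\le\beta.$$

For (b), put $\Delta=\Pi-\Pi'$. Then $\Delta v=(I-\Pi')v$ and $v^\top\Delta v=\|\Delta v\|^2=s$. Hence
$$\|\Pi y\|^2-\|\Pi'y\|^2=s+2\langle\Delta v,\varepsilon\rangle+\varepsilon^\top\Delta\varepsilon.$$
The middle term is $N(0,4s)$, so it is at most $-s/2$ with probability at most $e^{-s/32}$. Also $\operatorname{tr}\Delta=0$, $\|\Delta\|_{op}\le1$ and $\|\Delta\|_F^2\le2t$. By the Hanson–Wright inequality [16], the last term is at most $-s/2$ with probability at most $2\exp\{-c\min(s,s^2/t)\}$. ∎

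## References

[1] J. Acharya, C. L. Canonne, Y. Han, Z. Sun and H. Tyagi. Domain compression and its application to randomness-optimal distributed goodness-of-fit. *COLT*, 2020.

[2] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. System Sci.* 66, 2003.

[3] E. Arias-Castro. Detecting a vector based on linear measurements. *Electron. J. Stat.* 6, 2012. arXiv:1112.6235.

[4] E. Arias-Castro, E. J. Candès and Y. Plan. Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. *Ann. Statist.* 39, 2011.

[5] S. Balakrishnan, M. Kolar, A. Rinaldo and A. Singh. Recovering block-structured activations using compressive measurements. *Electron. J. Stat.* 11, 2017. Theorem and lemma numbers refer to the journal version.

[6] W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures Algorithms* 12, 1998.

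[7] N. Bansal, D. Dadush, S. Garg and S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *STOC*, 2018. The theorem number refers to arXiv:1708.01079.

[8] Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8, 2002.

[9] J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica* 1, 1981.

[10] A. Carpentier, O. Collier, L. Comminges, A. B. Tsybakov and Y. Wang. Minimax rate of testing in sparse linear regression. arXiv:1804.06494, 2018.

[11] R. M. Castro and E. Tánczos. Adaptive compressed sensing for support recovery of structured sparse sets. *IEEE Trans. Inform. Theory* 63, 2017.

[12] T. Figiel, J. Lindenstrauss and V. D. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.* 139, 1977.

[13] C. Harshaw, F. Sävje, D. A. Spielman and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *J. Amer. Statist. Assoc.* 119, 2024.

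[14] Y. I. Ingster, A. B. Tsybakov and N. Verzelen. Detection boundary in sparse regression. *Electron. J. Stat.* 4, 2010.

[15] M. E. Lopes. Estimating unknown sparsity in compressed sensing. *ICML*, 2013.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] M. J. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* 55, 2009.
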